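# Tight Fusion of $N$ Dempster-Shafer Models on $M$ Hypotheses Takes Time $(M!)^{\Theta(N)}$ under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In general fusion, one probability distribution is chosen from each of $N$ Dempster-Shafer models on $M$ hypotheses, and the chosen distributions are multiplied and renormalized. A model is stored in fewer than $2^M$ numbers but can have $M!$ extreme points. This paper asks whether that saving in space gives a comparable saving in time when tight posterior bounds are wanted. Under the Exponential Time Hypothesis, it does not. Two models whose focal sets have at most two elements already require time $(M!)^{\Omega(1)}$, for either the lower or the upper posterior of one hypothesis, even if a sufficiently small inverse polynomial error is allowed. For $N$ arbitrary models, the exact upper posterior requires time $(M!)^{\Omega(N)}$, with a single constant in the exponent for every fixed $N\ge2$ and for every fixed $M\ge113$. Listing extreme points is therefore optimal up to that constant. The same bounds hold for checking the containment property. In contrast, the lower posterior of one hypothesis is computable in polynomial time for every fixed $M$.

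## I. Introduction

Fusion combines the reports of several sources into one model of uncertainty. Eastwood and Yanushkevich [1] read each Dempster-Shafer model as a set of probability distributions. They require the fused model to contain every Bayesian fusion of distributions from the inputs, and call this the "containment property". The tightest posterior bounds can be found by fusing all combinations of extreme points [2]. The motivation in [1] for using mass functions instead is that $2^M-1$ masses can stand for $M!$ extreme points.

The tight algorithm of [1] calls a subroutine, the Dempster-Shafer "optimum sum of products", whose cost is left as an unspecified function $g(N,M)$. Can this subroutine avoid the $M!$ extreme points? There is reason to hope so. Extreme points correspond to chains of subsets, and optimization over chains usually yields to dynamic programming in time $2^{O(M)}$. Dempster's rule [3], and the other Dempster-Shafer algorithms of [1], all take time polynomial in the size of the mass tables. This paper will show that, under the Exponential Time Hypothesis (ETH), tight general fusion does not.

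Earlier hardness results do not decide the question. In [1], the probability interval version of the subroutine is proved NP-hard when both $N$ and $M$ grow. That version can be solved in time $2^{O(NM)}$. Orponen [4] proved Dempster's rule #P-complete, for inputs that are not written as full tables. Mauá et al. [5] proved inference NP-hard in credal trees with one ternary variable and many binary ones. None of these results separates $2^M$ from $M!$.

Lower bounds of factorial type are known under ETH for channel assignment (Socała [6]), and for subgraph isomorphism and quadratic assignment (Cygan et al. [7]). Froese et al. [8] show that vertex enumeration is essentially optimal for containment of general zonotopes. A model with focal sets of size at most two is a zonotope, but its edges have only the directions $\mathbf e_i-\mathbf e_j$, so that result does not cover it. The proofs below borrow a permutation lemma and an encoding of formulas from [6], balanced grouping from [7], and the write-once memory codes of Rivest and Shamir [9]. The new step is to make a sum of products of belief function increments evaluate such encodings.

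Section II lists the contributions and Section III gives definitions. Section IV relates fusion to the optimum sum of products. Section V treats two models, and Section VI treats many. The two reductions are in the Appendix.

## II. Contributions

- **Two sources.** Under ETH, each tight bound for a single hypothesis requires time $(M!)^{\Omega(1)}$. This holds with focal sets of size at most two, polynomially bounded denominators, and a sufficiently small inverse polynomial error (Theorem 1).
- **Many sources.** Under ETH, the exact upper posterior and the containment test require time $(M!)^{\Omega(N)}$, for each fixed $N\ge2$ and for each fixed $M\ge113$ (Theorem 2). This determines $g(N,M)$ up to a constant in the exponent.
- **An intermediate problem.** For a fixed number $N\ge2$ of models given as tables, the containment test is neither polynomial time solvable nor NP-hard, under ETH (Corollary 1).
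- **An asymmetry.** For fixed $M$, the lower posterior of a single hypothesis takes polynomial time (Theorem 3). The upper posterior is NP-hard for each fixed $M\ge113$.

## III. Background

The following notation will be used:

- $\Omega$ is the set of hypotheses, $[n]=\{1,\dots,n\}$, and logarithms have base 2.
- For a function $\lambda$ on a set $A$, $\lambda(A)=\sum_{e\in A}\lambda(e)$.
- Masses are rational, and $|I|$ is the input length in bits. A model is given "as a table" if all $2^M-1$ masses are listed.

### A. Dempster-Shafer Models

**Definition 1.** A **Dempster-Shafer model** assigns masses $m(A)\ge0$, with total 1, to the nonempty sets $A\subseteq\Omega$. Sets of positive mass are **focal**. The belief function is $\mathrm{Bel}(A)=\sum_{B\subseteq A}m(B)$. The **credal set** $S$ consists of the distributions $p$ with $p(A)\ge \mathrm{Bel}(A)$ for all $A$.

Two standard facts will be used [10], [11]. First, $S$ is the set of vectors obtained by dividing each mass among the elements of its focal set. Second, let an **order** be a bijection $\sigma:\Omega\to[M]$, with prefixes $A_t=\{e:\sigma(e)\le t\}$. The extreme points of $S$ are the vectors

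$$p^\sigma(e)=\mathrm{Bel}(A_{\sigma(e)})-\mathrm{Bel}(A_{\sigma(e)-1}). \tag{1}$$

The vector $p^\sigma$ gives each mass to the last element of its focal set. It therefore maximizes $\langle c,p\rangle$ over $S$ whenever $c$ is nondecreasing along $\sigma$.

### B. General Fusion

For $p_i\in S_i$, $i\in[N]$, put

$$Z(p_1,\dots,p_N)=\sum_{e\in\Omega}\prod_{i=1}^Np_i(e).$$

When $Z>0$, the **fused distribution** is $e\mapsto\prod_ip_i(e)/Z$. It is assumed that $Z>0$ for at least one choice.

**Problem 1. Tight fusion.**
*Input:* Models $S_1,\dots,S_N$ and a set $J\subseteq\Omega$.
*Output:* The least probability $\Pr_L(J)$, or the greatest probability $\Pr_U(J)$, that a fused distribution gives to $J$.

**Problem 2. Containment.**
*Input:* Models $S_1,\dots,S_N$ and a proposed result $S_\bullet$.
*Output:* Whether $S_\bullet$ contains every fused distribution.

**Problem 3. Optimum sum of products [1].**
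*Input:* Models $S_1,\dots,S_N$.
*Output:* The maximum $Z_{\max}$, or the minimum $Z_{\min}$, of $Z$.

Since $Z$ is linear in each argument, both optima are attained at extreme points. Unnormalized masses may be used in Problem 3, because normalizing divides $Z$ by a known constant.

### C. The Exponential Time Hypothesis

ETH states that, for some $\varepsilon>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{\varepsilon n})$.

In this paper a **formula** is a conjunction of clauses with one to three literals each, in which every variable occurs one to three times. Its size $\ell$ is the number of occurrences of literals. By the sparsification lemma [12] and the linear size reduction to three occurrences per variable [13], ETH gives a constant $\delta>0$ such that satisfiability of formulas cannot be decided in time $O(2^{\delta\ell})$.

## IV. Fusion and the Optimum Sum of Products

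Write each $p_i$ as a convex combination of extreme points and expand the product. This shows that every fused distribution is a convex combination of fusions of extreme points [2]. Problems 1–3 can therefore be solved in time

$$(M!)^N\,2^M\,|I|^{O(1)}. \tag{2}$$

The next lemma carries lower bounds from Problem 3 to the other two problems.

**Lemma 1.** *Given models on $\Omega$, add a hypothesis $h$, halve all masses, and give $\{h\}$ mass $1/2$ in every model. Then*

$$\Pr\nolimits_L(\{h\})=\frac1{1+Z_{\max}},\qquad \Pr\nolimits_U(\{h\})=\frac1{1+Z_{\min}},$$

*where $Z$ refers to the original models. For $\theta\in[0,1]$, each of the statements $\Pr_L(\{h\})\ge\theta$ and $\Pr_U(\{h\})\le\theta$ is an instance of Problem 2.*

*Proof.* The product at $h$ is $2^{-N}$, and the other products sum to $2^{-N}Z$. For the first statement, let $S_\bullet$ have mass $\theta$ on $\{h\}$. For the second, let it have mass $1-\theta$ on $\Omega$. In both cases put the remaining mass on $\Omega\cup\{h\}$. ∎

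Since $0\le Z\le1$, a gap of $\Delta$ in $Z$ gives a gap of at least $\Delta/4$ in the posterior.

Some cases of Problem 3 avoid the factorial. A probability interval distribution has at most $M2^{M-1}$ extreme points. For two identical Dempster-Shafer models, the Cauchy-Schwarz inequality gives $Z_{\max}=\max_\sigma\|p^\sigma\|^2$. By (1), this is a longest path problem on the $2^M$ subsets of $\Omega$. In general, however, different sources need different orders.

> **Example.** Let $m_1(\{1\})=m_2(\{2\})=0.1$, $m_1(\{2\})=m_2(\{1\})=0.8$, and $m_1(\{1,2\})=m_2(\{1,2\})=0.1$. If both sources use the same order, then $Z=0.26$. Opposite orders give $Z_{\max}=0.32$ and $Z_{\min}=0.18$. The posterior of the hypothesis added by Lemma 1 ranges over approximately $[0.7576,\,0.8475]$.

## V. Fusion of Two Models

For two sources, Problem 3 can be solved by trying the $M!$ orders of one source and answering each with the best order for the other. The first theorem shows that a power of $M!$ is necessary.

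**Theorem 1.** *There is a constant $C$ with the following property. Consider pairs of models whose focal sets have at most two elements and whose masses have a common denominator at most $M^C$. On these inputs it is NP-hard to*

1. *compute $\Pr_L(\{h\})$ within $M^{-C}$;*
2. *compute $\Pr_U(\{h\})$ within $M^{-C}$;*
3. *decide containment in a given $S_\bullet$.*

*Under ETH there is a constant $c>0$ such that none of these tasks can be done in time $O((M!)^c)$. NP-hardness refers to models given by their focal sets. The ETH bound also holds for tables.*

The size two is best possible, since a model whose focal sets are singletons is a single distribution.

The proof is in Appendix A. Large masses force the two sources to agree on a schedule of about $M$ hypotheses, which carries $\Theta(M\log M)$ bits. Further hypotheses, called markers, sit at different times in the two sources. The product at a marker then compares two distant parts of the schedule.

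Approach 2 of [1] takes $O(N2^{2M})$ operations and is not tight. Under ETH, Theorem 1 shows that every method of that speed must sometimes miss the tight bounds by more than $M^{-C}$.

**Corollary 1.** *Fix $N\ge2$ and let the models be tables. Problem 2 can be solved in time $|I|^{O(\log\log|I|)}$. Under ETH it cannot be solved in time $|I|^{o(\log\log|I|)}$, and it is not NP-hard, even under polynomial time Turing reductions.*

*Proof.* The upper bound is (2), since $|I|\ge2^M$. Adding sources that consist of the uniform distribution does not change the fused distributions. The instances of Theorem 1, padded in this way and written as tables, have $|I|=2^{\Theta(M)}$. This gives the lower bound. NP-hardness would give a quasi-polynomial algorithm for 3-SAT, contradicting ETH. ∎

## VI. Fusion of Many Models

### A. The Upper Posterior

The exponent in (2) must also grow linearly with $N$.

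**Theorem 2.** *There is a constant $\kappa>0$ with the following property. Let $N\ge4$ and $M\ge113$, and let a formula of size $\ell\le\kappa NM\log M$ be given. In time $2^{O(M)}N^{O(1)}$ one can construct the tables of $N$ models on $M$ hypotheses, a hypothesis $h$, and a rational $\theta$, such that $\Pr_U(\{h\})>\theta$ exactly when the formula is satisfiable.*

*Consequently, under ETH there is an absolute constant $c>0$ such that neither the exact computation of $\Pr_U(\{h\})$ nor Problem 2 can be done in time $(M!)^{cN}|I|^{O(1)}$. This holds for each fixed $N\ge2$ as $M$ grows, and for each fixed $M\ge113$ as $N$ grows.*

The proof is in Appendix B. Unlike Theorem 1, it uses large focal sets and masses with polynomially many bits. For fixed $M$ the reduction takes polynomial time, so it also proves NP-hardness.

### B. The Lower Posterior

The lower posterior of a single hypothesis is easier when $N$ is large.

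**Theorem 3.** *For arbitrary models, $\Pr_L(\{h\})$ can be computed exactly in time $N^M2^{O(M^2)}|I|^{O(1)}$.*

The method follows the pattern of convex maximization in fixed dimension [14]. It uses an optimality condition of the kind introduced by Fujishige [15].

Let $U\subseteq\Omega\setminus\{h\}$ be nonempty, and let $\pi:U\to(0,\infty)$. An order $\sigma$ **fits** $\pi$ for source $i$ if the elements of $U$ come last, $p_i^\sigma$ is positive on $U$, and $\pi/p_i^\sigma$ is nondecreasing along $U$.

A **link** from $e$ to $e'$ is an equation

$$\pi(e')/\pi(e)=p_i^\sigma(e')/p_i^\sigma(e),$$

where $e'$ immediately follows $e$ in $\sigma$ and both probabilities are positive. By (1), a link is determined by $i$, $e$, $e'$ and the prefix before $e$. So there are at most $NM^22^M$ links.

```
q ← product over i of m_i({h});   r ← 0
for all nonempty U ⊆ Ω \ {h}, and all spanning trees of links on U do
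    solve the links for π, up to a common factor
    for each source i, search for an order σ_i that fits π
    if every source has one then
        // p_i is the extreme point of source i given by σ_i
        r ← max(r, sum over e ≠ h of the product over i of p_i(e))
return q/(q + r) if r > 0, and 1 otherwise
```

*Proof of Theorem 3.* The running time follows from the number of links.

Let $r^*$ be the maximum of $\sum_{e\ne h}\prod_ip_i(e)$. If $r^*=0$, the answer is 1, as returned. Suppose $r^*>0$. Moving all movable mass away from $h$ lowers the product at $h$ to its minimum $q$ and lowers no other product. Hence $\Pr_L(\{h\})=q/(q+r^*)$. Clearly $r\le r^*$, so it remains to show that the algorithm reaches $r^*$.

Suppose $\sigma$ fits $\pi$ for source $i$. Then $p_i^\sigma$ maximizes the linear function with coefficients $\pi/p_i^\sigma$ on $U$ and 0 elsewhere. These coefficients form the gradient at $p_i^\sigma$ of $\sum_{e\in U}\pi(e)\ln p(e)$, which is strictly concave in $p|_U$. So $p_i^\sigma$ maximizes this function too, and all orders that fit $\pi$ give the same restriction to $U$.

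Take extreme points $x_1,\dots,x_N$ attaining $r^*$. Put $\pi_0=\prod_ix_i$ and $U=\{e\ne h:\pi_0(e)>0\}$. Each $x_i$ maximizes over $S_i$ the linear function with coefficients $\pi_0/x_i$ on $U$ and 0 elsewhere. Perturb these coefficients slightly so that $x_i$ is the only maximizer, and sort them. This gives an order $\sigma_i$ that fits $\pi_0$ and has $p_i^{\sigma_i}=x_i$.

Consider all $\pi$ that are fitted by $\sigma_1,\dots,\sigma_N$, with one coordinate normalized to 1. In the coordinates $\log\pi$ they form a nonempty polyhedron, defined by bounds on differences of coordinates. It contains no line, because the constraints from one order already connect $U$. It therefore has a vertex, and the tight constraints there contain a spanning tree of links. When the algorithm tries this tree, it finds extreme points that agree with the $x_i$ on $U$, and so it reaches $r^*$. ∎

## VII. Conclusion

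Mass functions describe credal sets compactly, but under ETH the worst case cost of fusing them tightly is governed by their extreme points. Apart from polynomial factors in the input length, the costs are as follows, with the lower bounds assuming ETH:

- Two models, either bound for one hypothesis: $(M!)^{\Theta(1)}$, even with focal sets of size at most two.
- $N$ models, exact upper posterior or containment: $(M!)^{\Theta(N)}$, for each fixed $N\ge2$ and each fixed $M\ge113$.
- $N$ models, lower posterior of one hypothesis: at most $N^M2^{O(M^2)}$.

Two questions remain open. One is the best constant in the exponent for two models. The other is whether the lower posterior of one hypothesis can be found in time $(NM)^{O(M)}|I|^{O(1)}$.

## Appendix

Both reductions encode a formula as follows, in the manner of [6]. Every variable and every clause receives a **digit** in $\mathbb Z_8$. A fixed surjection turns the digit of a variable into a truth value. Another turns the digit of a clause into a nonzero 0/1 vector indexed by its literals.

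For an occurrence $o$ of a literal, let $u_o\in\{0,1\}$ be its truth value according to its variable, and let $w_o$ be its entry in the vector of its clause. The formula is satisfiable exactly when the digits can be chosen so that $u_o=w_o$ for all $o$.

### A. Proof of Theorem 1

Let $b\ge4$ be least such that $L=8^b$ satisfies $\ell\le L^2b/40$. Then $L^2\log L=O(\ell)$.

**Step 1: Spreading out the occurrences.** Each variable will be given a row in $[L]$, and each clause a column in $[L]$. An occurrence lies in the **box** $(r,c)$ given by the row of its variable and the column of its clause.

**Lemma 2.** *Rows and columns can be assigned in polynomial time so that every box holds at most $b$ occurrences.*

*Proof.* Distribute the variables evenly among the rows. A row then has at most $\lceil\ell/L\rceil\le Lb/20$ variables, and so at most $3Lb/20$ occurrences.

Place the clauses one at a time. Call a box crowded if it already holds at least $b-2$ occurrences. Since $b-2\ge b/2$, a row has at most $3L/10$ crowded boxes. A clause meets at most three rows, so some column has no crowded box in those rows. Place the clause there. It adds at most three occurrences to any box. ∎

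In particular, each row has at most $Lb$ variables and each column has at most $Lb$ clauses.

**Step 2: Storing the digits in a schedule.** Identify the times $r\in[L]$ with the words $(r^{(1)},\dots,r^{(b)})\in\mathbb Z_8^b$. The next lemma is Lemma 2 of [6], and a proof is included for completeness.

**Lemma 3.** *Fix $j\in\mathbb Z_8$, and prescribe a digit $d(r,i)$ for every pair with $r^{(i)}=j$. Some permutation $\phi$ of $\mathbb Z_8^b$ has $\phi(r)^{(i)}=d(r,i)$ for all these pairs.*

*Proof.* Start with the identity, and treat $i=1,\dots,b$ in turn. Before stage $i$, $\phi(r)^{(i)}=r^{(i)}$ for all $r$. Split the words into lines of eight that differ only in position $i$. Each line contains exactly one word $\phi(r)$ with $r^{(i)}=j$. Add $d(r,i)-j$ to position $i$ throughout that line. The map remains a permutation, and later stages leave position $i$ unchanged. ∎

Take $16L$ **lanes**, with $2L$ lanes for each **key** $j\in\mathbb Z_8$. A lane has $L$ **tokens**, one for each word. Let $T$ be the set of all tokens. A **schedule** is a map $t:T\to[L]$ that is bijective on each lane. Put $T_r=\{e:t(e)\le r\}$, so that $|T_r|=16Lr$ for every schedule.

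A **slot at time $r$** is a lane together with a position $i$ such that $r^{(i)}$ is the key of the lane. The slot displays digit $i$ of the token that this lane schedules at time $r$. By Lemma 3, every assignment of digits to the slots is displayed by some schedule.

There are $2Lb$ slots at each time. Give distinct slots at time $r$ to the variables of row $r$ and the clauses of column $r$. Number the occurrences in each box by distinct integers $\iota(o)\in\{0,\dots,b-1\}$, and put

$$E_{rc}(t)=\sum_{o\text{ in box }(r,c)}2^{\iota(o)}(u_o-w_o),\qquad Q(t)=\sum_{r,c}E_{rc}(t)^2 .$$

By uniqueness of binary expansions, $\min_tQ=0$ if the formula is satisfiable, and $\min_tQ\ge1$ otherwise.

In box $(r,c)$, each $u_o$ is read from one token scheduled at time $r$. Let $a(e)$ be the contribution that token $e$ would make to $\sum_o2^{\iota(o)}u_o$ if it were scheduled at time $r$. Define $a'(e)$ in the same way for the $w_o$ and time $c$. Then $0\le a,a'<2^b<L$, and

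$$E_{rc}=a(T_r)-a(T_{r-1})-a'(T_c)+a'(T_{c-1}).$$

Replacing all four sets by their complements in $T$ changes the sign of this expression. Expanding the squares therefore gives

$$Q(t)=\sum_{k=1}^{16L^2}\lambda_k(T_{r_k})\,\mu_k(T_{s_k})=-\sum_{k=1}^{16L^2}\lambda_k(T_{r_k})\,\mu_k(T\setminus T_{s_k}). \tag{3}$$

Here $r_k,s_k\in\{0,\dots,L\}$, and $\lambda_k,\mu_k$ are integer functions on $T$ with absolute values less than $L$. None of these data depends on $t$.

**Step 3: The two models.** The hypotheses are the tokens, together with two **markers** $k^+$ and $k^-$ for each term of (3). There is one version of the construction for $Z_{\max}$ and one for $Z_{\min}$. The unnormalized masses are as follows.

| Set | Source 1 | Source 2 |
|---|---|---|
| $\{e\}$, $e\in T$ | $\Lambda$ | $\Lambda$ |
| $\{e,e'\}$, distinct tokens of one lane | $2\Lambda$ | $2\Lambda$ |
| $\{k^\pm\}$ | $2s_k\Lambda$ | $2r_k\Lambda$ for $Z_{\max}$; $\;2(L-r_k)\Lambda$ for $Z_{\min}$ |
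| $\{e,k^\pm\}$, $e\in T$ | $L\pm\lambda_k(e)$ | $L\mp\mu_k(e)$ |

The masses in the last row are positive and will be called **light**. Let $V$ be the larger of the two total masses when $\Lambda$ is replaced by 1, and set $\Lambda=V^2+1$. All masses are bounded by a polynomial in $L$.

A **configuration** consists of schedules $t$ and $t'$ for the two sources, and a receiving endpoint for every light mass. The mass of a pair within a lane goes to its later token. The resulting vectors are $\Lambda x+\alpha$ and $\Lambda y+\beta$, where $\alpha$ and $\beta$ collect the light masses and

$$x(e)=2t(e)-1,\quad y(e)=2t'(e)-1,\quad x(k^\pm)=2s_k,\quad y(k^\pm)=2r_k\text{ or }2(L-r_k).$$

Every configuration gives members of the unnormalized credal sets, and every pair of extreme points comes from a configuration. So $Z$ may be optimized over configurations. Now

$$Z=\Lambda^2\langle x,y\rangle+\Lambda\big(\langle\alpha,y\rangle+\langle x,\beta\rangle\big)+\langle\alpha,\beta\rangle .$$

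The three coefficients are nonnegative integers whose sum is at most $V^2<\Lambda$. They are therefore optimized lexicographically.

*The maximum.* By the rearrangement inequality, the first coefficient is largest exactly when $t'=t$. Its value then does not depend on $t$.

The second coefficient is largest exactly when every light mass of source 1 goes to the endpoint with larger $y$, and every light mass of source 2 goes to the endpoint with larger $x$. There are no ties, since tokens have odd values and markers have even values. Thus $k^\pm$ receives its masses from the tokens of $T_{r_k}$ in source 1, and from those of $T_{s_k}$ in source 2.

The masses of $\{e,k^+\}$ and $\{e,k^-\}$ add up to $2L$. So the second coefficient equals

$$2L\sum_{k}\sum_{e\in T}\big(\max(2t(e)-1,2r_k)+\max(2t(e)-1,2s_k)\big).$$

This does not depend on $t$, because every time is used by $16L$ tokens.

For the same two reasons, $\alpha(e)$ and $\beta(e)$ are functions of $t(e)$ alone when $e\in T$, and the tokens contribute a constant to $\langle\alpha,\beta\rangle$. The markers $k^+$ and $k^-$ contribute

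$$\sum_\pm\big(L|T_{r_k}|\pm\lambda_k(T_{r_k})\big)\big(L|T_{s_k}|\mp\mu_k(T_{s_k})\big)=2L^2|T_{r_k}||T_{s_k}|-2\lambda_k(T_{r_k})\mu_k(T_{s_k}).$$

By (3), $Z_{\max}=C_1-2\min_tQ$, where $C_1$ does not depend on the schedule.

*The minimum.* The first coefficient is smallest exactly when $t'=L+1-t$, so that $y(e)=2L-2t(e)+1$. Light masses now go to the endpoint with the smaller opposing value.

In source 1, $k^\pm$ receives from $e$ when $2(L-r_k)<2L-2t(e)+1$, that is, when $e\in T_{r_k}$. In source 2, it receives from $e$ when $2s_k<2t(e)-1$, that is, when $e\notin T_{s_k}$.

As before, the first two coefficients and the contribution of the tokens to the third do not depend on $t$. The markers contribute the expression above with $T\setminus T_{s_k}$ in place of $T_{s_k}$. The second form of (3) gives $Z_{\min}=C_2+2\min_tQ$.

**Step 4: The size of the instance.** The constants $C_1$ and $C_2$ can be computed by evaluating $Z$ and $Q$ at the configuration just described for any one schedule. Normalize the models and apply Lemma 1. The number of hypotheses is $M=48L^2+1$, so $M\log M=O(\ell)$.

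The denominators are polynomial in $M$. Satisfiable and unsatisfiable formulas give posteriors on opposite sides of a known threshold, separated by an inverse polynomial gap. For a large enough constant $C$, each of the three tasks therefore decides satisfiability.

The reduction takes polynomial time, which proves NP-hardness. Writing the models as tables takes time $2^{O(M)}=2^{o(\ell)}$. Since $(M!)^c=2^{O(c\ell)}$, a sufficiently small $c$ would contradict ETH. ∎

### B. Proof of Theorem 2

Put $n=\lfloor N/4\rfloor$. Let $L=2^b$ be the largest power of two with $7L^2+1\le M$, so that $L\ge4$. Choose the absolute constant $\kappa$ so that $\kappa NM\log M\le nL^2b/3$ for all $N\ge4$ and $M\ge113$.

The construction uses $R=7L^2$ hypotheses and $4n$ sources: $n$ **variable sources**, $n$ **clause sources**, and $2n$ **mirror sources**. After Lemma 1 is applied, the instance is padded with hypotheses that lie in no focal set, and then with uniform sources. Neither changes the posterior of $h$.

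**Step 1: Registers.** A belief function sees only the set of elements in a prefix, and not their order. Data will therefore be stored in a write-once memory code of the kind introduced in [9].

A **register** consists of $4L$ hypotheses, called cells, that form two copies of $\mathbb Z_{2L}$. Its value in a set $A$ is the sum, modulo $2L$, of its cells in $A$.

Any sequence of $L$ values can be produced by adding two new cells at each step, one from each copy. Indeed, $2L$ pairs have the required sum, and the cells already used exclude at most $2(L-1)$ of them.

Take $L$ registers. Their values contain $L(b+1)$ bits, which are read as $\lfloor L(b+1)/3\rfloor\ge Lb/3$ digits. Each variable or clause source will write the registers in $L$ rounds. Since $\ell\le nL^2b/3$, each variable can be given its own combination of a variable source, a round, and a digit position. Do the same for the clauses, using the clause sources.

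Number the occurrences $o=1,\dots,\ell$. An occurrence has **type** $(r,c)$ if its variable has round $r$ and its clause has round $c$.

**Step 2: Timetables.** The remaining $3L^2$ hypotheses are markers, with an ordered triple for each $(r,c)\in[L]^2$.

The **timetable** of a variable source has $R$ positions. Its round $r$ consists of $2L$ blank positions followed by the triples $(r,1),\dots,(r,L)$. After the $L$ rounds come $2L^2$ more blank positions. The timetable of a clause source is the same, except that round $c$ contains the triples $(1,c),\dots,(L,c)$.

A set $A$ is **regular** for one of these sources if its markers are exactly those in the first $|A|$ positions of the timetable. An order is regular if all its prefixes are. Equivalently, it puts every marker in its timetable position.

Given $A$ and $(r,c)$, read the register values in $A$ as the digits of source $i$ for the round that contains triple $(r,c)$. Define

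$$v_{i,rc}(A)=\sum_o2^ou_o\ \text{ for a variable source},\qquad v_{i,rc}(A)=-\sum_o2^ow_o\ \text{ for a clause source}.$$

The sums run over the occurrences of type $(r,c)$ whose variable, respectively clause, belongs to source $i$. These numbers are even and have absolute value less than $2^{\ell+1}$.

**Step 3: The models.** Put $X=32R\,4^\ell$. For a variable or clause source define the following integers, where $v=v_{i,rc}(A)$:

$$(\chi_i(A),\xi_i(A))=\begin{cases}(X,\,0)&A\text{ is not regular},\\ (v,\,13v^2/2)&A\text{ is regular and position }|A|\text{ holds the first marker of }(r,c),\\ (-v,\,0)&A\text{ is regular and position }|A|\text{ holds the second marker of }(r,c),\\ (0,\,0)&\text{otherwise.}\end{cases}$$

For a mirror source put $\chi_i=\xi_i=0$. All these numbers have absolute value at most $X$, and they vanish on the empty set and on the full set. Let

$$W=2R\,(3^{R+2}X)^{4n},\qquad \eta=\frac1{4W},\qquad F_i(A)=3^{|A|}\big(1+2\eta\chi_i(A)+2\eta^2\xi_i(A)\big)-1 .$$

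By inclusion-exclusion, the function $3^{|A|}-1$ gives mass $2^{|A|}$ to each nonempty $A$. The other terms change this mass by at most

$$4\eta X\sum_{B\subseteq A}3^{|B|}\le4^{R+1}\eta X\le1 .$$

So every $F_i$ is an unnormalized belief function, with total mass $3^R-1$.

**Step 4: Expanding the sum of products.** Choose orders $\sigma_i$, with prefixes $A_{i,t}$. By (1), with $t=\sigma_i(e)$,

$$p_i(e)=2\cdot3^{t-1}\big(1+\eta z_i(e)+\eta^2z_i'(e)\big),$$

where

$$z_i(e)=3\chi_i(A_{i,t})-\chi_i(A_{i,t-1}),\qquad z_i'(e)=3\xi_i(A_{i,t})-\xi_i(A_{i,t-1}).$$

Summing over $e$ gives

$$\sum_ez_i(e)=2\sum_t\chi_i(A_{i,t}),\qquad \sum_ez_i'(e)=2\sum_t\xi_i(A_{i,t}). \tag{4}$$

The average over $e$ of $\sum_i\sigma_i(e)$ is $\rho=2n(R+1)$. Put

$$P=(3/2)^{4n}Z-R\,3^\rho=\sum_e3^{\sum_i\sigma_i(e)}\prod_i\big(1+\eta z_i(e)+\eta^2z_i'(e)\big)-R\,3^\rho .$$

Expand $P=\sum_jc_j\eta^j$. The $c_j$ are integers, and

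$$\sum_j|c_j|\le R\,3^{4nR}(1+8X)^{4n}+R\,3^\rho\le W .$$

*The coefficient $c_0$.* By strict convexity of $s\mapsto3^s$, we have $c_0\ge0$. Equality holds exactly when $\sum_i\sigma_i(e)=\rho$ for every $e$. Strict convexity is used in a similar way to detect balanced partitions in [5].

*The coefficient $c_1$, when $c_0=0$.* By (4),

$$c_1=2\cdot3^\rho\sum_i\sum_t\chi_i(A_{i,t}).$$

For a regular order the inner sum is 0, because the prefixes ending at the first and second markers of a triple contain the same cells. For an order that is not regular, the inner sum is at least $X-R\,2^{\ell+1}>0$. Hence $c_1\ge0$, with equality exactly when all variable and clause sources use regular orders.

*The coefficient $c_2$, when $c_0=c_1=0$.* Expanding the product gives

$$c_2=3^\rho\sum_e\Big[\sum_iz_i'(e)-\tfrac12\sum_iz_i(e)^2+\tfrac12\Big(\sum_iz_i(e)\Big)^2\Big].$$

In a regular order, no cell is added between the markers of one round. Thus each variable and each clause has one well defined digit. Write $v_{i,rc}$ for the resulting values, with $v_{i,rc}=0$ for mirror sources.

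The function $z_i$ vanishes on cells, and on triple $(r,c)$ it takes the values $(3v_{i,rc},\,-4v_{i,rc},\,v_{i,rc})$. So $\frac12\sum_ez_i(e)^2=13\sum_{r,c}v_{i,rc}^2$. By (4), this equals $\sum_ez_i'(e)$. The first two terms in the bracket cancel after summation, leaving

$$c_2=13\cdot3^\rho\sum_{r,c}\Big(\sum_iv_{i,rc}\Big)^2=13\cdot3^\rho\sum_{r,c}\Big(\sum_{o\text{ of type }(r,c)}2^o(u_o-w_o)\Big)^2 .$$

Hence $c_2\ge0$, with equality exactly when $u_o=w_o$ for all $o$.

**Step 5: The gap.** Suppose the formula is satisfiable. By Step 1, the variable and clause sources have regular orders that display satisfying digits. Give the $2n$ mirror sources the reverses of these $2n$ orders. Then $c_0=c_1=c_2=0$, so

$$P\le W\eta^3=\eta^2/4 .$$

Suppose the formula is not satisfiable. For every choice of orders, one of $c_0,c_1,c_2$ is nonzero, and the first such $c_j$ is a positive integer. So

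$$P\ge\eta^j-W\eta^{j+1}\ge3\eta^2/4 .$$

The value $P=\eta^2/2$ therefore gives a threshold for $Z_{\min}$, and Lemma 1 gives the required $\theta$. All numbers have $(NM)^{O(1)}$ bits, so the tables can be written in time $2^{O(M)}N^{O(1)}$.

**Step 6: The consequence of ETH.** For fixed $N\ge4$, choose the least $M\ge113$ with $\kappa NM\log M\ge\ell$. For fixed $M\ge113$, choose the least such $N\ge4$. In both cases $NM\log M\le2\ell/\kappa$ for large $\ell$, and the construction takes time $2^{o(\ell)}$.

An algorithm running in time $(M!)^{cN}|I|^{O(1)}$ would then decide satisfiability in time $2^{2c\ell/\kappa+o(\ell)}$. This contradicts ETH when $c<\delta\kappa/2$. By Lemma 1, the same holds for Problem 2.

After decreasing $c$, the cases $N=2$ and $N=3$ follow from Theorem 1, with a uniform third source when $N=3$. ∎
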